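# Stability of the Shaped Transformer: Finite-Time Explosion and the Role of Token Skewness

Claude

*Autonomous unpublished manuscript*

## Abstract

The shaped Transformer is an unnormalized architecture designed to keep the covariance of the tokens well behaved when depth and width grow proportionally. At initialization, this covariance follows a stochastic differential equation with a cubic drift. Convergence is known only until the covariance leaves a bounded set, and whether the equation explodes has been examined only by simulation. We settle this question. With three or more tokens, explosion has positive probability in every time interval, for every temperature and every nonzero residual strength $\gamma$. With two tokens, it is possible exactly when $\gamma^2<1/2$. When skip connections are present, the explosion carries over to finite networks, whose output covariance therefore has no limit in distribution. For a fixed input with at least three tokens, the probability of explosion is of the order of the inverse temperature. For bounded, separated and skewed inputs, however, it tends to one with the context length, at any fixed temperature and depth-to-width ratio.

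## 1 Introduction

Transformers (Vaswani et al., 2017) are built at ever larger depth and width, and scaling limits are a basic tool for deciding how to initialize them. The proportional limit, in which depth divided by width tends to a constant $T$, is especially informative because it retains the fluctuations that accumulate across layers (Hanin and Nica, 2020; Li et al., 2022).

Stacked softmax attention tends to collapse the tokens onto one another (Dong et al., 2021). To obtain a nondegenerate proportional limit, Noci et al. (2023) center the attention matrix at the identity and raise its temperature with the width. They show that the covariance of this *shaped Transformer* converges to the solution of a stochastic differential equation (SDE). The coefficients are not globally Lipschitz, so their theorem concerns stopped processes, and they study stability numerically. This leaves open whether the solution exists up to time $T$, and hence whether the last layer has a limiting law.

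In this paper, we show that the solution explodes with positive probability as soon as there are three tokens (Theorem 3.1). The curvature of the softmax pushes each token along the third central moment of the sequence, at a speed proportional to the token's squared norm. An outlying token increases that moment and so accelerates itself. We then follow this mechanism in two directions.

First, we return to finite networks. Local convergence says nothing about the layers after an explosion, where the softmax saturates and the activations might shrink again. We exclude this recovery with a geometric quantity that no attention matrix can decrease (Theorem 3.2).

Second, we ask whether tuning makes explosion rare. For a fixed input it does, and we find the exact order in the temperature (Theorem 3.3). No choice of temperature and residual strength works uniformly in the context length (Theorem 3.4).

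## 2 Background

**The shaped Transformer.** Let $X_\ell\in\mathbb R^{m\times n}$ hold $m\ge2$ tokens of width $n$. Fix $\gamma\in(0,1]$, $\lambda=\sqrt{1-\gamma^2}$ and $\tau_0>0$. One block is

$$
\begin{aligned}
A_\ell&=I+\operatorname{softmax}\Big(\frac{X_\ell W^Q_\ell (X_\ell W^K_\ell)^\top}{n\,\tau_0\sqrt{n n_k}}\Big)-\frac1m\mathbf 1\mathbf 1^\top,\\
Z_\ell&=\lambda X_\ell+\gamma A_\ell X_\ell W_\ell^V/\sqrt n,\\
X_{\ell+1}&=\lambda Z_\ell+\gamma\,\varphi\big(Z_\ell W_\ell^{\rm pre}/\sqrt n\big)W_\ell^{\rm post}/\sqrt n .
\end{aligned}
$$

All weights are independent standard Gaussians. The query and key matrices are $n\times n_k$, and the others are $n\times n$. The activation $\varphi$ is the leaky ReLU with slopes $1+c_\pm/\sqrt n$, rescaled to have Gaussian second moment one. Our results also cover the attention-only network, $X_{\ell+1}=Z_\ell$. The covariance is $V_\ell=X_\ell X_\ell^\top/n$. We take $V_0$ positive definite and independent of $n$.

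**The neural covariance SDE.** Put $U=(\gamma/\tau_0)V$, and let $x_1,\dots,x_m\in\mathbb R^m$ be the rows of $U^{1/2}$. Writing $\operatorname{av}$ for the average over tokens, define

$$
v_i=|x_i|^2,\quad y_i=x_i-\operatorname{av}x,\quad \Sigma=\operatorname{av}(yy^\top),\quad s=\operatorname{tr}\Sigma^2,\quad \kappa=\operatorname{av}(|y|^2y).
$$

We call $\kappa$ the *skewness vector*. In this notation, the SDE of Noci et al. (2023, Theorem 4.2 and Corollary 4.3) is

$$
\begin{aligned}
dU_{ij}&=\Big[sU_{ij}+\tfrac12v_i\langle x_j,\kappa\rangle+\tfrac12v_j\langle x_i,\kappa\rangle+b_{ij}\Big]dt+\langle x_i,dN\,x_j\rangle,\\
dN&=\gamma(\Sigma\,dG+dG^\top\Sigma)+\tfrac\sigma2(dB+dB^\top).
\end{aligned}\tag{1}
$$

Here $G$ and $B$ are independent $m\times m$ standard Brownian matrices. With $\rho_{ij}=U_{ij}/\sqrt{v_iv_j}$,

$$
b_{ij}=\nu_0\Big(\sqrt{1-\rho_{ij}^2}-\rho_{ij}\arccos\rho_{ij}\Big)\sqrt{v_iv_j}.
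$$

The full network has $\sigma^2=2\gamma^2(4-\gamma^2)$ and $\nu_0=\gamma^2(c_+-c_-)^2/2\pi$. The attention-only network has $\sigma^2=2\gamma^2(2-\gamma^2)$ and $\nu_0=0$. Appendix A.1 translates from the original notation.

The cited theorems give *local convergence*. For every $r$, the process $(\gamma/\tau_0)V_{\lfloor tn\rfloor}$, stopped when its norm reaches $r$, converges weakly in the Skorokhod topology to the solution of (1) stopped in the same way.

**Explosion.** Let $\zeta$ be the lifetime of (1) in the positive definite cone. When $\zeta<\infty$, the trace of $U$ is unbounded on $[0,\zeta)$ by Lemma A.1, and we say that the solution explodes. Our lower bounds hold for the more specific events

$$
E_T=\Big\{\zeta\le T,\ \int_0^\zeta s\,dt=\infty\Big\},\qquad E_\infty=\bigcup_{T}E_T .
$$

## 3 Theoretical Results

### 3.1 An Exact Criterion for Explosion

A cubic drift does not by itself imply explosion. The noise in (1) is quadratic, so its Itô correction to the logarithm of a norm has the same order as the drift. The outcome depends on the constants.

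**Theorem 3.1 (Explosion criterion).** *If $m\ge3$, or if $m=2$ and $\gamma^2<1/2$, then*
$$\mathbb P(\zeta\le T)\ge\mathbb P(E_T)>0\qquad\text{for every }T>0 .$$
*If $m=2$ and $\gamma^2\ge1/2$, then $\zeta=\infty$ almost surely.*

Two tokens have zero skewness. The logarithm of their squared distance has leading drift $(1-2\gamma^2)s$, which gives the threshold. When one of $m$ tokens is much larger than the rest, skewness adds $\frac{m(m-2)}{m-1}s$ to this drift, and for $m\ge3$ the total is always positive. The proof in Appendix A.2 shows that this configuration is also stable against the noise.

### 3.2 Divergence of Finite Networks

**Theorem 3.2 (No recovery after explosion).** *Let $\gamma<1$ and $T>0$. Then*
$$
\begin{aligned}
\lim_{R\to\infty}\liminf_{n\to\infty}\ \mathbb P\Big(\min_i\,(V_{\lfloor Tn\rfloor})_{ii}\ge R\Big)&\ge\mathbb P(E_T),\\
\lim_{R\to\infty}\limsup_{n\to\infty}\ \mathbb P\Big(\max_{\ell\le Tn}\|V_\ell\|\ge R\Big)&\le\mathbb P(\zeta\le T).
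\end{aligned}
$$
*In particular, for $m\ge3$, no subsequence of $V_{\lfloor Tn\rfloor}$ converges in distribution.*

The proof follows the distance from the origin to the affine hull of the tokens. The rows of $A_\ell$ sum to one, so multiplication by $A_\ell$ cannot decrease this distance, however saturated the softmax is. Over order $n$ layers, the Gaussian weights and the feedforward blocks shrink it by a factor that is bounded in probability. On $E_T$, the SDE sends it to infinity. Thus an explosion started by one token makes every output token diverge.

### 3.3 Dependence on the Temperature and the Context Length

We first hold the input fixed.

**Theorem 3.3 (Temperature).** *Fix $m\ge3$, $V_0$, $\gamma$ and $c_\pm$. There are $c,C>0$ such that, for all large $\tau_0$,*
$$c/\tau_0\le\mathbb P(E_\infty)\le\mathbb P(\zeta<\infty)\le C/\tau_0 .$$

This protection disappears for long sequences.

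**Theorem 3.4 (Long contexts).** *Fix $\gamma,\tau_0,c_\pm$ and $c_0,C_0>0$. Consider the inputs of length $m$ that satisfy*
$$|x_i|^2\le C_0,\qquad |x_i-x_j|\ge c_0\ \ (i\ne j),\qquad|\kappa|\ge c_0 .$$
*For every $T>0$, we have $\mathbb P(E_T)\to1$ as $m\to\infty$, uniformly over these inputs.*

The input need not contain an outlier. For example, let each token be a word embedding $e_w$ plus a positional embedding, with all embeddings orthonormal. All tokens then have the same norm. If the word frequencies are $\pi_w$, the component of $\kappa$ along $e_w$ is proportional to $\pi_w(\pi_w-\sum_u\pi_u^2)$. The theorem therefore applies to any fixed word distribution that is not uniform on its support.

The proof has three parts. The noise quickly makes some token large. The drift then sends that token to infinity unless $\kappa$ turns, and $\kappa$ cannot turn much without growing. Finally, a large value of $|\kappa|$ forces explosion, by a Lyapunov function whose constants do not depend on $m$.

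### 3.4 Can Normalization Prevent the Explosion?

The example shows that normalizing the input once is not enough. It does suffice to normalize the input to the queries and keys in every layer, a variant of query-key normalization (Henry et al., 2020; Dehghani et al., 2023).

**Proposition 3.5.** *Suppose the rows of $X_\ell$ are rescaled to norm $\sqrt n$ inside the softmax only. There are $C,n_0$, depending only on $\tau_0$, such that $\mathbb E\operatorname{tr}V_\ell\le e^{C\ell/n}\operatorname{tr}V_0$ for all $m,\ell$ and all $n\ge n_0$.*

## 4 Related Work

Shaping was developed for activations by Martens et al. (2021), and He et al. (2023) biased attention towards the identity. Li et al. (2022) derived the covariance SDE of shaped multilayer perceptrons. Their explosion criterion for smooth activations is the closest earlier theorem to ours. In their model each squared norm solves an autonomous scalar equation, to which Feller's test applies. In (1), the norms are coupled through $\Sigma$ and $\kappa$.

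The architecture, equation (1) and local convergence are due to Noci et al. (2023). Our form of the attention noise uses the fact, computed by Noci et al. (2022), that the linearized softmax acts through the centered covariance of the tokens. Other stochastic limits of deep Transformers (Fedorov et al., 2026; Koubbi et al., 2026; Agazzi et al., 2026) concern clustering of normalized tokens, whose norms cannot explode.

Lyapunov tests for explosion are classical (Khasminskii, 2012). The soft maximum in Lemma A.6 is a standard device from Gaussian comparison inequalities (see Chatterjee, 2005).

## 5 Conclusions and Future Work

We determined when the covariance SDE of the shaped Transformer explodes. For three or more tokens and $\gamma<1$, local convergence cannot be improved to convergence of the output covariance. A high temperature makes the failure unlikely for a given input, but not uniformly over input lengths.

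Our results concern unmasked, single-head attention at initialization. In Theorem 3.4, the width tends to infinity before the context length does. Its proof uses Ramsey's theorem and gives no useful rate, so it does not predict how often a network of practical size fails. Finding that rate and treating causal masks remain open.

## References

- A. Agazzi, G. Bruno, E. Mosig García, S. Saviozzi, M. Romito. Stochastic scaling limits and synchronization by noise in deep Transformer models. arXiv:2604.26898, 2026.
- S. Chatterjee. An error bound in the Sudakov–Fernique inequality. arXiv preprint, 2005.
- Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS, 2009.
- M. Dehghani et al. Scaling vision Transformers to 22 billion parameters. ICML, 2023.
- Y. Dong, J.-B. Cordonnier, A. Loukas. Attention is not all you need: pure attention loses rank doubly exponentially with depth. ICML, 2021.
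- L. Fedorov, M. Sander, R. Elie, P. Marion, M. Laurière. Clustering in deep stochastic Transformers. arXiv:2601.21942, 2026.
- B. Hanin, M. Nica. Products of many large random matrices and gradients in deep neural networks. Comm. Math. Phys., 2020.
- B. He et al. Deep Transformers without shortcuts. ICLR, 2023.
- A. Henry, P. Dachapally, S. Pawar, Y. Chen. Query-key normalization for Transformers. Findings of EMNLP, 2020.
- R. Khasminskii. *Stochastic Stability of Differential Equations*, 2nd ed. Springer, 2012.
- H. Koubbi, B. Geshkovski, P. Rigollet. Homogenized Transformers. arXiv:2604.01978, 2026.
- M. Li, M. Nica, D. Roy. The neural covariance SDE. NeurIPS, 2022.
- J. Martens et al. Rapid training of deep neural networks without skip connections or normalization layers using Deep Kernel Shaping. arXiv preprint, 2021.
- L. Noci, S. Anagnostidis, L. Biggio, A. Orvieto, S. P. Singh, A. Lucchi. Signal propagation in Transformers. NeurIPS, 2022.
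- L. Noci, C. Li, M. Li, B. He, T. Hofmann, C. Maddison, D. Roy. The shaped Transformer: attention models in the infinite depth-and-width limit. NeurIPS, 2023.
- D. Stroock, S. R. S. Varadhan. On the support of diffusion processes with applications to the strong maximum principle. Sixth Berkeley Symposium, 1972.
- A. Vaswani et al. Attention is all you need. NeurIPS, 2017.

# Appendix

## A Proof of Theorems

**Notation.** We write $a=\operatorname{av}v$, $\bar x=\operatorname{av}x$ and $\hat x=x/|x|$. Thus $|\bar x|^2\le a$, $\operatorname{tr}\Sigma\le a$ and $s\le a^2$. The *variance rate* of an Itô process is the derivative of its quadratic variation. Other symbols are local to each subsection.

### A.1 Preliminaries

**The coefficients.** Noci et al. (2023) write the attention drift of $V$ as

$$\frac{\gamma^2}{\tau_0^2}\Big[\frac1{m^2}\sum_{k,l}V_{kl}S_1^{ik,jl}+\frac1{2m}\sum_k\big(V_{jk}S_2^{ik}+V_{ik}S_2^{jk}\big)\Big].$$

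For vectors with Gram matrix $V$, their tensors are $S_1^{ik,jl}=\langle x_i,x_j\rangle\langle y_k,y_l\rangle$ and $S_2^{ik}=v_i(|y_k|^2-\operatorname{av}|y|^2)$. The bracket is therefore the sum of the first three drift terms of (1). The nonlinear part of their covariance between entries $(i,j)$ and $(k,l)$ is $\gamma^4\tau_0^{-2}\langle\Sigma x_i,\Sigma x_k\rangle\langle x_j,x_l\rangle$, summed over both orders of each pair. Rescaling by $\gamma/\tau_0$ gives (1).

The feedforward drift satisfies

$$0\le b_{ij}\le\pi\nu_0(1-\rho_{ij})\sqrt{v_iv_j},\qquad b+\pi\nu_0U\succeq0 .\tag{2}$$

The first claim follows by differentiating in $\rho_{ij}$. The second holds because $b+\pi\nu_0U$ is a nonnegative multiple of the arc-cosine kernel (Cho and Saul, 2009).

**The generator.** Let $N$ denote a unit-time increment of the noise with $\Sigma$ frozen. For symmetric $\Gamma,\Gamma'$,

$$\mathbb E\langle\Gamma,N\rangle\langle\Gamma',N\rangle=4\gamma^2\operatorname{tr}(\Gamma\Sigma^2\Gamma')+\sigma^2\operatorname{tr}(\Gamma\Gamma').\tag{3}$$

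In particular, $\mathbb E\langle\Gamma,N\rangle^2\le(4s+\sigma^2)\|\Gamma\|_F^2$. Given a smooth function $F$ of $U$, replace each inner product by $\langle\cdot,(I+N)\cdot\rangle$ and expand the result as $F+F_1(N)+F_2(N)+O(\|N\|^3)$. By Itô's formula, $F$ has variance rate $\mathbb EF_1(N)^2$ and drift

$$\mathcal LF=\mathbb EF_2(N)+sF_1(I)+\dot F+DF[b].$$

The dot denotes the derivative along $\dot x_i=v_i\kappa/2$. For example, $\mathcal Lv_i=(s+\langle x_i,\kappa\rangle)v_i$.

**Lemma A.1.**

1. *$U$ enters any nonempty open subset of the cone before any given positive time with positive probability.*
2. *Almost surely on $\{\zeta<\infty\}$, $\operatorname{tr}U$ is unbounded.*
3. *Almost surely, if $\zeta<\infty$ and $\max_i|\langle x_i,\kappa\rangle|\le Cs$ on $[0,\zeta)$, then $\int_0^\zeta s\,dt=\infty$.*

*Proof.* The cone is connected, and on it the coefficients are smooth and elliptic. So (1) follows from the support theorem (Stroock and Varadhan, 1972).

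For (2), consider $\log\det U$. Its dotted derivative is $\operatorname{av}[v(|y|^2-\operatorname{av}|y|^2)]$, and the contribution of $b$ is at least $-\pi\nu_0m$. Its other drift terms and its variance rate are bounded in terms of $m$ and $s$. It therefore cannot tend to $-\infty$ along any bounded sequence of times while the trace stays bounded.

For (3), $\log\operatorname{tr}U$ has drift at most $(1+C)s$ and variance rate at most $4s+\sigma^2$. If the integral were finite, the trace would be bounded. ∎

**Lemma A.2 (Explosion test).** *Let $F$ be a continuous function from the cone to $(0,\infty]$. Suppose that on $\{F<1\}$ it is smooth, $\mathcal LF\le-c<0$, and $\max_i|\langle x_i,\kappa\rangle|\le Cs$. Then*
$$\mathbb P(E_T)\ge1-F(U_0)\Big(1+\frac1{cT}\Big).$$

*Proof.* Assume $F(U_0)<1$. Let $t_*$ be the minimum of $\zeta$ and the exit time from $\{F<1\}$. Until $t_*$, the process $F(U_t)+ct$ is a nonnegative local supermartingale. Localization gives $\mathbb P(t_*<\zeta)\le F(U_0)$ and $\mathbb Et_*\le F(U_0)/c$. Apply Markov's inequality and part 3 of Lemma A.1. ∎

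### A.2 Proof of Theorem 3.1

In each explosive case, we find a function that satisfies Lemma A.2 and has infimum zero. Part 1 of Lemma A.1 and the strong Markov property then give $\mathbb P(E_T)>0$.

**Two tokens.** Here $\kappa=0$. With $D=|x_1-x_2|^2/4$ we have $s=D^2$. The process $\log D$ has variance rate $4\gamma^2D^2+\sigma^2$ and drift

$$(1-2\gamma^2)D^2-\frac{\sigma^2}2-\frac{b_{12}}{2D},\qquad\text{where }0\le\frac{b_{12}}{2D}\le\pi\nu_0 .$$

If $\gamma^2<1/2$, choose $\varepsilon\in(0,1)$ with $2\gamma^2(1+\varepsilon)<1$. Then $\mathcal LD^{-\varepsilon}\le-cD^{2-\varepsilon}$ for large $D$, so $F=KD^{-\varepsilon}$ works for large $K$.

If $\gamma^2\ge1/2$, then $\log D_t\le\log D_0+W(Q_t)$ for a Brownian motion $W$, where $Q_t=\int_0^t(4\gamma^2D^2+\sigma^2)$. On $\{\zeta<\infty\}$, Lemma A.1 gives $Q_\zeta=\infty$. Changing time yields

$$\zeta\ge\frac{\operatorname{Leb}\{u\ge0:W(u)\le0\}}{4\gamma^2D_0^2+\sigma^2}=\infty,$$

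a contradiction.

**Three or more tokens.** Put $e=\hat x_1$, and write $x_i=z_ie+x_i^\perp$ with $x_i^\perp\perp e$. Define

$$R=\sum_{i\ge2}\big(z_i^2+4|x_i^\perp|^2\big)=\sum_{i\ge2}(4v_i-3z_i^2),\qquad f=\frac1R\sum_{i\ge2}z_i^2 .$$

All $o(\cdot)$ terms below are uniform as $v_1\to\infty$ and $R/v_1\to0$. In this regime,

$$\Sigma=\frac{m-1}{m^2}v_1ee^\top+o(v_1),\qquad\kappa=\frac{(m-1)(m-2)}{m^3}v_1^{3/2}e+o(v_1^{3/2}).$$

Hence $s$ is comparable to $v_1^2$, and $\langle x_i,\kappa\rangle=o(s)$ for $i\ge2$. Also $\langle x_1,\kappa\rangle=\chi s+o(s)$, with $\chi=m(m-2)/(m-1)\ge3/2$. By (3),

$$\mathcal L\log v_1=(1+\chi-2\gamma^2)s+o(s)\ge s/2+o(s).\tag{4}$$

Perturbing the inner product turns $z_i^2$ into

$$z_i^2(1+\langle e,Ne\rangle)+2z_i\langle e,Nx_i^\perp\rangle+\frac{\langle e,Nx_i^\perp\rangle^2}{1+\langle e,Ne\rangle},$$

and $\mathbb E\langle e,Nx_i^\perp\rangle^2=(\gamma^2s+o(s))|x_i^\perp|^2$. Since $\dot e=|x_1|\kappa^\perp/2=o(s)$, we have $\dot z_i=o(s)|x_i|$ for $i\ge2$. The contribution of $b$ to the drift of $z_i^2$ is $O(v_i)$. Altogether,

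$$\mathcal LR/R=s-\tfrac34\gamma^2(1-f)s+o(s).$$

The first-order term of $R$ is $\langle\Gamma,N\rangle$, where $\|\Gamma\|_F=O(R)$ and $\langle e,\Gamma e\rangle=fR$. By (3), the variance rate of $\log R$ is $O(s)$ and at least $4\gamma^2f^2s+o(s)$. Since $\frac34(1-f)+2f^2\ge\frac{87}{128}>\frac23$, we obtain $\mathcal L\log R\le(1-\frac23\gamma^2)s+o(s)$. Subtracting the equality in (4) gives

$$\mathcal L\log(R/v_1)\le\big(\tfrac43\gamma^2-\chi\big)s+o(s)\le-s/6+o(s).$$

Both $\log v_1$ and $\log(R/v_1)$ have variance rate $O(s)$. Thus, for a small fixed $\varepsilon>0$, we have $\mathcal Lv_1^{-\varepsilon}\le-cv_1^{2-\varepsilon}$ and $\mathcal L(R/v_1)^\varepsilon\le0$ whenever $v_1$ is large and $R/v_1$ is small. For large $K$, Lemma A.2 applies to

$$F_{\rm out}=K\big(v_1^{-\varepsilon}+(R/v_1)^\varepsilon\big).\qquad∎$$

### A.3 Proof of Theorem 3.2

The upper bound follows from local convergence and the portmanteau theorem, since the times at which $\|U\|$ reaches $r$ increase to $\zeta$. For the lower bound, define

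$$g(X)=\min\{|u|^2:Xu=\mathbf 1\}.$$

If $V=XX^\top/n$, then $V_{ii}\ge1/(ng(X))$ by Cauchy–Schwarz. When $V$ is invertible, $ng(X)=\mathbf 1^\top V^{-1}\mathbf 1$.

**Lemma A.3 (Residual step).** *Let $X,Y\in\mathbb R^{m\times n}$ have finite $g$, let $n\ge2m+2$, and let $W$ be standard Gaussian. Then*
$$\mathbb E\,g\big(\lambda X+\gamma YW/\sqrt n\big)\le\frac n{n-2m-1}\big(\lambda^2g(X)+\gamma^2g(Y)\big).$$

*Proof.* Let $u,u_Y$ be the minimizers. Choose $P,Q\in\mathbb R^{n\times m}$ with orthonormal columns whose ranges contain the row spaces of $X$ and $Y$. Let $P_\perp$ complete $P$ to an orthogonal matrix. Since $u$ lies in the range of $P$, the Gaussian matrix $H=Q^\top WP_\perp$ is independent of

$$\xi=\gamma\sqrt n\,Q^\top u_Y-\lambda Q^\top Wu .$$

Put $u'=\lambda u+P_\perp H^\top(HH^\top)^{-1}\xi$. Then $Xu'=\lambda\mathbf 1$ and $YWu'/\sqrt n=\gamma\mathbf 1$, so $u'$ is feasible for the new matrix. The inverse Wishart mean gives

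$$\mathbb E|u'|^2=\lambda^2|u|^2+\frac{\gamma^2n|u_Y|^2+\lambda^2m|u|^2}{n-2m-1}.\qquad∎$$

**Lemma A.4 (Feedforward branch).** *Let $g(X)<\infty$ and $Y=\varphi(XW/\sqrt n)$. There is an event $\mathcal G$ of probability $1-O(n^{-2}\log^2n)$ such that $\mathbb E[g(Y);\mathcal G]\le(1+C/n)g(X)$. The constants depend only on $m$ and $c_\pm$.*

*Proof.* Keep $u$ and $P$ as above, and put $\Xi=P^\top W$ and $Z=XP\Xi/\sqrt n$. Then $Y=\alpha Z+\beta|Z|$, where the absolute value is entrywise and $\alpha^2=1-O(1/n)$. Let $\Pi$ be the orthogonal projection onto the row space of $|Z|$, and set

$$J=\Xi(I-\Pi)\Xi^\top,\qquad D=\operatorname{tr}(\Xi\Pi\Xi^\top),\qquad\mathcal G=\{\Xi\Xi^\top\succeq\tfrac n2I,\ D\le\tfrac n4\}.$$

On $\mathcal G$ we have $J\succeq\Xi\Xi^\top-DI$, and hence $J^{-1}\preceq(\Xi\Xi^\top)^{-1}+8Dn^{-2}I$. The vector $u'=\alpha^{-1}\sqrt n(I-\Pi)\Xi^\top J^{-1}P^\top u$ solves $Yu'=\mathbf 1$. Consequently,

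$$\mathbb E[g(Y);\mathcal G]\le\alpha^{-2}\Big(\frac n{n-m-1}+\frac{8\,\mathbb ED}n\Big)g(X).$$

It remains to bound $D$. Changing the signs of the columns $\xi_j$ of $\Xi$ leaves $\Pi$ unchanged. As a function of these signs, $D$ is a positive semidefinite quadratic form. Averaging over them and using $\operatorname{tr}\Pi\le m$ gives

$$\mathbb ED=\mathbb E\sum_j\Pi_{jj}|\xi_j|^2,\qquad\mathbb ED^2\le3\,\mathbb E\Big(\sum_j\Pi_{jj}|\xi_j|^2\Big)^2=O(\log^2n).$$

The second estimate and Gaussian concentration bound $\mathbb P(\mathcal G^c)$.

Now condition on everything except $r=|\xi_j|$. Column $j$ of $|Z|$ is proportional to $r$, so $\Pi_{jj}=r^2/(r^2+t)$ for some $t\in[0,\infty]$ that does not depend on $r$. Thus $\Pi_{jj}/r^2$ is nonincreasing in $r$. Chebyshev's association inequality, under the law of $r$ biased by $r^2$, gives

$$\mathbb E[\Pi_{jj}r^2]\le\frac{\mathbb Er^4}{\mathbb Er^2}\,\mathbb E\Pi_{jj}=(m+2)\,\mathbb E\Pi_{jj}.$$

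Hence $\mathbb ED\le m(m+2)$. ∎

**The network.** Since $A_\ell\mathbf 1=\mathbf 1$, we always have $g(A_\ell X_\ell)\le g(X_\ell)$. By the two lemmas, $(1+C/n)^{-\ell}g(X_\ell)$ is a supermartingale if we set it to zero at the first failure of $\mathcal G$. The probability of a failure within $Tn$ layers is $o(1)$. Applying optional stopping from the first layer at which $ng<1/R'$, we get

$$\mathbb P\Big(\min_{\ell\le Tn}ng(X_\ell)<1/R',\ \ \min_i(V_{\lfloor Tn\rfloor})_{ii}<R\Big)\le e^{CT}R/R'+o(1).\tag{5}$$

**The SDE.** Let $u\in\mathbb R^m$ solve $\langle x_i,u\rangle=1$ for all $i$, and put $h=|u|^2=\mathbf 1^\top U^{-1}\mathbf 1$. The vector $u$ is orthogonal to every $y_i$. Hence $\Sigma u=0$ and $\langle\kappa,u\rangle=0$, and the latter gives $\dot h=0$. Perturbing the inner product turns $h$ into $\langle u,(I+N)^{-1}u\rangle$, and

$$\mathbb E|Nu|^2=\big(\gamma^2s+\sigma^2(m+1)/2\big)h .$$

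The term $sU$ contributes $-sh$ to the drift, and $b$ contributes at most $\pi\nu_0h$. So $\log h$ has variance rate $\sigma^2$ and drift at most $-(1-\gamma^2)s+C$. On $E_T$, it follows that $h\to0$ as $t\uparrow\zeta$.

Visiting a given open set strictly before time $T$ is an open condition on paths. Local convergence, with the stopping radius sent to infinity, therefore gives

$$\liminf_n\mathbb P\Big(\min_{\ell\le Tn}ng(X_\ell)<1/R'\Big)\ge\mathbb P(E_T)\qquad\text{for every }R'.$$

Combine this with (5) and let $R'\to\infty$. ∎

### A.4 Proof of Theorem 3.3

Constants here may depend on $m$. Put $z=\operatorname{tr}U$. By (3), its variance rate is at least $\sigma^2z^2/m$, and its covariation rate with $v_i$ is at least $-Cv_iz^3$. Also $|\mathcal Lv_i|\le Cz^2v_i$. Hence

$$\mathcal L(v_iz^{3/2})\ge v_iz^{3/2}\Big(\frac{3\sigma^2}{8m}-Cz^2\Big),\qquad\mathcal L\sqrt z\le\sqrt z\Big(Cz^2-\frac{\sigma^2}{8m}\Big).$$

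Fix a small $z_*\le1/2$, start from $z_0<z_*$, and let $t_*$ be the hitting time of $z_*$. Until $t_*$, the process $v_i(1+z^{3/2})$ is a submartingale and $v_i(1-z^{3/2})$ is a supermartingale. Moreover, $\mathbb E[\sqrt{z_t};t<t_*]\to0$. Optional stopping gives

$$\tfrac12v_i(0)\le\mathbb E[v_i(t_*);t_*<\infty]\le2v_i(0).\tag{6}$$

Summing over $i$, we find $z_0/(2z_*)\le\mathbb P(t_*<\infty)\le2z_0/z_*$. Since $z_0=\gamma\operatorname{tr}V_0/\tau_0$, the upper bound follows.

For the lower bound, put $\varrho=\sum_{i\ge2}v_i$ and fix a small $\varepsilon\le1/2$. We use the strong Markov property in three stages.

1. The SDE for $V=\tau_0U/\gamma$ is elliptic and depends smoothly on $\tau_0^{-2}\in[0,1]$. By the support theorem and compactness in this parameter, it enters $\{1<\operatorname{tr}V<2,\ \varrho<\varepsilon z/8\}$ with probability bounded below.

2. Start in this set, so that $\gamma/\tau_0<z_0<z_*$ for large $\tau_0$. By (6) and Markov's inequality, $\mathbb P(t_*<\infty,\ \varrho(t_*)>\varepsilon z_*)\le z_0/(4z_*)$. So we reach $\{z=z_*,\ \varrho\le\varepsilon z_*\}$ with probability at least $z_0/(4z_*)$.

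3. Choose $K>1$ and $\varepsilon_1>0$ so that $v_1=K$ and $\varrho\le\varepsilon_1$ imply $F_{\rm out}\le1/2$. Stop when $v_1=K$ or $\varrho=\varepsilon_1$. Until then, $\log v_1$ has bounded drift and a variance rate bounded above and away from zero, and it starts at or above $\log(z_*/2)$. By Girsanov's theorem and a time change, we stop within unit time with probability at least some $c'>0$ independent of $\varepsilon$. Since $\mathcal L\varrho\le C\varrho$, the probability of doing so through $\varrho=\varepsilon_1$ is at most $e^C\varepsilon/\varepsilon_1$. For small $\varepsilon$, this is at most $c'/2$.

From $\{F_{\rm out}\le1/2\}$, Lemma A.2 gives $E_\infty$ probability at least $1/2$. ∎

### A.5 Proof of Theorem 3.4

Constants in this subsection do not depend on $m$ unless they carry it as a subscript.

#### A.5.1 A large third moment forces explosion

Let $\tilde\kappa=\operatorname{av}(vx)$ and $\mu=|\tilde\kappa|$. Expanding $|y|^2$ gives $\kappa=\tilde\kappa-a\bar x-2\Sigma\bar x$, so

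$$|\kappa-\tilde\kappa|\le3a^{3/2}.\tag{7}$$

**Lemma A.5.** *There is $K_0$, depending only on $\sigma$, such that $F_{\rm skew}=K_0(a^3+a)/\mu^2$ satisfies Lemma A.2 with $c=K_0/2$.*

*Proof.* Put $S=\mu^2/a^3$ and $w=\mu^2/a=Sa^2$. Both exceed $K_0$ on $\{F_{\rm skew}<1\}$, and we take $K_0\ge324$. By (7), $a^{3/2}\le|\kappa|\le\sqrt m(\operatorname{tr}\Sigma)^{3/2}$. Hence $\max_i|\langle x_i,\kappa\rangle|\le C_ms$. This constant does not enter the conclusion of Lemma A.2.

Let $\mathsf E$ average over tokens with weights $v_i/(ma)$. Put

$$e=\tilde\kappa/\mu,\qquad r=\mu/a,\qquad\xi=x/r-e,\qquad\delta=\mathsf E|\xi|^2 .$$

Then $\mathsf E\xi=0$ and $r\mu=w$.

*Drift.* We have $\dot a=\langle\tilde\kappa,\kappa\rangle$ and $\dot{\tilde\kappa}=a\,\mathsf E[\langle x,\kappa\rangle x+|x|^2\kappa/2]$. Substituting $x=r(e+\xi)$ gives

$$\dot S/S=r\big\langle\delta e+2\mathsf E[\langle\xi,e\rangle\xi],\ \kappa\big\rangle .$$

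The first vector has norm at most $3\delta$, and its component along $e$ is at least $\delta$. By (7),

$$\dot S/S\ge\delta w(1-9/\sqrt S)\ge\delta w/2,\qquad\dot a/a\ge w/2 .$$

The term $sU$ fixes $S$ and increases $a$. The term $b$ fixes $a$ and does not decrease $\mu^2=m^{-2}\sum_{i,j}v_iv_jU_{ij}$.

*Noise.* Put $\omega=4a^2+\sigma^2$, and define

$$h=\langle\hat x,N\hat x\rangle,\qquad h_e=\langle e,Ne\rangle,\qquad\bar h=\mathsf Eh,\qquad\psi=\mathsf E[(h-h_e)\xi].$$

The perturbation sends $a$ to $a(1+\bar h)$ and $\tilde\kappa$ to $\mu[(1+\bar h)e+\psi]$, whose norm is then measured with $I+N$. The first- and second-order terms of $S$ are therefore

$$
\frac{S_1}S=h_e-\bar h+2\langle e,\psi\rangle,\qquad
\frac{S_2}S=\bar h(\bar h-h_e)+2\langle Ne,\psi\rangle-4\bar h\langle e,\psi\rangle+|\psi|^2 .
$$

Let $\|\cdot\|_2$ be the $L^2$ norm over $N$. From $|\hat x-e|\le2|\xi|$ and (3), we get $\|h-h_e\|_2\le4\sqrt\omega\min(|\xi|,1)$. It follows that

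$$\|\bar h-h_e\|_2\le4\sqrt{\omega\delta},\qquad\|\psi\|_2\le4\sqrt\omega\min(\delta,\sqrt\delta),\qquad|\mathbb E\langle Ne,\psi\rangle|\le4\omega\delta .$$

The last bound uses $\langle Ne,\psi\rangle=\mathsf E[(h-h_e)\langle e,N\xi\rangle]$. Since also $\|\bar h\|_2\le\sqrt\omega$, the only term left to bound is

$$\mathbb E[h_e(\bar h-h_e)]=\sigma^2\langle e,\Delta e\rangle+4\gamma^2\langle\Sigma^2e,\Delta e\rangle,\qquad\Delta=\mathsf E[\hat x\hat x^\top]-ee^\top .$$

Let $P$ project onto $e^\perp$. As $\mathsf E|P\hat x|^2\le4\delta$, we have $|\langle e,\Delta e\rangle|\le4\delta$ and $|P\Delta e|\le2\sqrt\delta$. Also $\Sigma\preceq a\,\mathsf E[\hat x\hat x^\top]$, so $|P\Sigma^2e|\le2a^2\sqrt\delta$. This term is thus $O(\omega\delta)$ as well. We conclude that

$$\mathbb E(S_1/S)^2+|\mathbb ES_2/S|\le C\omega\delta$$

with an absolute constant $C$.

*Conclusion.* Combining drift and noise,

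$$S\,\mathcal L(1/S)\le\delta(C\omega-w/2),\qquad w\,\mathcal L(1/w)\le C\omega(1+\delta)-\delta w/2-w .$$

Now $\omega\le(4+\sigma^2)w/K_0$. For large $K_0$, this gives $\mathcal L(1/S)\le0$ and $\mathcal L(1/w)\le-1/2$. ∎

#### A.5.2 Evolution of the skewness vector

We may assume $c_0\le1$. Put $M=\operatorname{av}|x|^3$ and $q=\operatorname{av}|x|^4$, and note that $|\kappa|\le8M$. Fix $K>C_0^{3/2}$ and define

$$t_*=\inf\{t:M\ge K\ \text{ or }\ a\ge C_0+2\ \text{ or }\ |\kappa|\le c_0/2\},\qquad\theta_t=\int_0^{t\wedge t_*}q|\kappa| .$$

No explosion occurs before $t_*$. From now on, all processes are stopped at $t_*$, and $\omega=4(C_0+2)^2+\sigma^2$.

Call a process *tame* if it starts at zero and its drift and variance rate are bounded independently of $m$. The bounds may depend on $K$. On an interval of length $t\le1$, a tame process has conditional expected oscillation at most $C\sqrt t$.

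The noise and the terms $sU$ and $b$ perturb $U_{ij}$ by at most $C|x_i||x_j|$, both in drift and in standard deviation. Expanding into inner products, their contributions to $M$, $|\kappa|^2$ and $\langle x_i,\kappa\rangle$, including Itô terms, are at most $CM$, $CM^2$ and $C|x_i|M$. So for each of $M$, $|\kappa|$, $\log|x_i|$ and $\langle\hat x_i,\hat\kappa\rangle$, everything except the dotted derivative is tame. The process $a-a_0$ is itself tame.

We have $\dot M\le\frac32q|\kappa|$ and

$$\dot\kappa=\tfrac12\operatorname{av}\big[(v-a)\big(|y|^2\kappa+2\langle y,\kappa\rangle y\big)\big].$$

Since $v-2\sqrt a|x|\le|y|^2\le2v+2a$ and $a^2\le q$, it follows that

$$|\dot\kappa|\le8q|\kappa|,\qquad\langle\hat\kappa,\dot\kappa\rangle\ge\tfrac12|\kappa|\big(q-2\sqrt aM-3a^2\big).\tag{8}$$

Therefore

$$M_t\le M_0+\tfrac32\theta_t+\text{tame},\qquad|\kappa_t|\ge|\kappa_0|+\tfrac12\theta_t+\text{tame}.\tag{9}$$

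It remains to show that $\theta$ grows quickly when $m$ is large.

#### A.5.3 The noise produces a large token

Call a set of tokens an *$r$-simplex* if all its squared pairwise distances lie in $[2r^2(1-\eta^2),\,2r^2(1+\eta^2)]$. The constant $\eta$ is fixed by the next lemma.

**Lemma A.6.** *There are $\eta\in(0,1/10)$ and $c>0$, depending only on $C_0$ and $\sigma$, with the following property. Fix $p'$, $\varepsilon>0$ and $L\ge1$. Let $p$ be large enough, independently of $m$, and put $\delta_p=\eta^2/\log p$.*

*Suppose that at a time $t<t_*$, a set $I$ of $p$ tokens is an $r$-simplex with $1/L\le r\le L$, and that its tokens have norm at most $\varrho\le L$. Then, with conditional probability at least $1-\varepsilon$, either $t_*\le t+\delta_p$, or at time $t+\delta_p$ some $p'$ of these tokens form an $r'$-simplex with $(1+c)r\le r'\le2r$ and have norm at most $\varrho+2r$.*

*Proof.* Let $x_I$ be the mean over $I$. Put $f_i=(x_i-x_I)/r$ and $Y_{ij}=\langle f_i,f_j\rangle-\mathbf 1_{i=j}$. Double centering of the distance matrix shows that initially $|Y_{ij}|\le4\eta^2+1/p\le5\eta^2$. Below, $o(1)$ refers to $p\to\infty$, uniformly in $m$. We work on the event $t_*>t+\delta_p$.

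*Step 1: inner products change little.* Let $C_1=\max(2,\sqrt{48\omega})$, and require $C_1\eta\le1/4$. Stop also when some $|Y_{ij}|$ reaches $C_1\eta$, or when $|x_I|$ reaches $\varrho+r/2$. Until then, the tokens in $I$ have norm at most $\varrho+2r$. The increments of $Y_{ij}$ and $|x_I|^2$ are thus tame, uniformly in $p$, and $Y_{ij}$ has variance rate at most $2\omega$.

By the exponential martingale inequality, the martingale part of $Y_{ij}$ moves by $C_1\eta/2$ with probability at most $2p^{-C_1^2/(16\omega)}\le2p^{-3}$. A union bound shows that the additional stop occurs with probability $o(1)$.

*Step 2: sums stay small.* Let $k=\lceil\eta^{-2}\rceil$. For a $k$-subset $J\subset I$, put $f_J=\sum_{i\in J}f_i$. Initially $|f_J|^2\le k+5\eta^2k^2\le11k$. The process $\log(k+|f_J|^2)$ has bounded drift and variance rate at most $\omega$. Its martingale part exceeds $\sqrt{6\omega}$ with probability at most $p^{-3/\eta^2}$. There are at most $p^{2/\eta^2}$ subsets. So, with probability $1-o(1)$, every $J$ satisfies at the final time

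$$|f_J|^2\le C_2k,\qquad C_2=12e^{1+\sqrt{6\omega}} .$$

*Step 3: many norms grow.* Let $p''$ be a constant, chosen in Step 4. Take $p''$ disjoint groups in $I$, each of size $P=\lfloor p/p''\rfloor$. For one group, consider

$$\Psi=\frac1\beta\log\Big(\frac1P\sum_ie^{\beta Y_{ii}}\Big),\qquad\beta=\frac{\log P}{4C_1\eta}.$$

The normalized weights $\pi_i\propto e^{\beta Y_{ii}}$ are at most $P^{-1/2}$. By (3), the covariation rate of $Y_{ii}$ and $Y_{jj}$ is

$$Q_{ij}=\sigma^2\langle f_i,f_j\rangle^2+4\gamma^2\langle\Sigma f_i,\Sigma f_j\rangle\langle f_i,f_j\rangle .$$

Thus $\sigma^2/2\le Q_{ii}\le2\omega$, and $|Q_{ij}|\le2\omega C_1\eta$ for $i\ne j$. For small $\eta$ and large $p$, the Itô term of $\Psi$ satisfies

$$\frac\beta2\Big(\sum_i\pi_iQ_{ii}-\sum_{i,j}\pi_i\pi_jQ_{ij}\Big)\ge\frac\beta2\Big(\frac{\sigma^2}2-2\omega C_1\eta-\frac{2\omega}{\sqrt P}\Big)\ge\frac{\beta\sigma^2}8 .$$

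Over time $\delta_p$, this adds at least $(1-o(1))\sigma^2\eta/(32C_1)$. The remaining terms are tame, and initially $\Psi\ge-5\eta^2$. Since $\Psi\le\max_iY_{ii}$, for small $\eta$ every group ends, with probability $1-o(1)$, with a token satisfying

$$|f_i|^2\ge1+c_3\eta,\qquad c_3=\sigma^2/(64C_1).$$

*Step 4: extracting the simplex.* Select one such token from each group. All the values $|f_i-f_j|^2$ lie in $[1,3]$. Color each pair by the subinterval of length $\eta^2$ containing its value. If $p''$ is large enough, Ramsey's theorem gives $\max(p',k)$ selected tokens that form an $r'$-simplex with $r'\le2r$. For a $k$-subset $J$ of them,

$$2k^2(r'/r)^2(1+\eta^2)\ge\sum_{i,j\in J}|f_i-f_j|^2=2k\sum_{i\in J}|f_i|^2-2|f_J|^2\ge2k^2(1+c_3\eta-C_2\eta^2).$$

Neither $c_3$ nor $C_2$ depends on $\eta$. A small enough $\eta$ therefore gives $r'\ge(1+c)r$. ∎

#### A.5.4 A large token forces the skewness to grow

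**Lemma A.7.** *There is $c_1>0$ such that, for all $t,\varepsilon>0$, there are $t'\in(0,t)$ and $m_0$ with*
$$\mathbb P(t_*>t,\ \theta_t-\theta_{t'}\le c_1)\le\varepsilon\qquad\text{for all }m\ge m_0 .$$

*Proof.* Let $R$ be a large constant, chosen at the end. We argue on the event $t_*>t$.

*Finding a token.* Choose $l$ with $(1+c)^lc_0/2\ge2R$. We apply Lemma A.6 $l$ times and finish with three tokens. Choose the sizes backwards, large enough that the total duration is at most $t/4$ and the total failure probability is at most $\varepsilon/4$. One value of $L$ covers all the steps.

For large $m$, Ramsey's theorem supplies an initial simplex of the required size, with tolerance $\eta^2/2$ and $r_0\in[c_0/2,2\sqrt{C_0}]$. Choose $t'\le t/4$ so small that, with probability at least $1-\varepsilon/4$, this set is still an $r_0$-simplex at time $t'$, with norms at most $\sqrt{C_0}+1$. The set has fixed size, so $t'$ does not depend on $m$. Start the $l$ steps at time $t'$.

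At a deterministic time $t''\in[t',t/2]$, we obtain an $r_l$-simplex of three tokens with $r_l\ge2R$. Their norms are at most

$$\sqrt{C_0}+1+2\sum_{j<l}r_j\le C_3r_l,\qquad C_3=\frac{2(\sqrt{C_0}+1)}{c_0}+\frac2c .$$

Every altitude of this triangle is at least $r_l$. So one vertex $x$ is at distance at least $r_l/2$ from the line $\mathbb R\kappa$. This token satisfies

$$|x|\ge R,\qquad u:=\langle\hat x,\hat\kappa\rangle\ge-1+c_2,\qquad c_2=1/(8C_3^2).$$

The constant $c_2$ does not depend on $R$, $t$ or $\varepsilon$. Put $c_1=c_0c_2/128$.

*Following the token.* From time $t''$, define the clock $\Lambda=\int\frac12|x||\kappa|$. Then

$$u=u(t'')+\int(1-u^2)\,d\Lambda+\text{rot}+\text{tame},\qquad\log|x|=\log|x(t'')|+\int u\,d\Lambda+\text{tame}.$$

The term rot comes from the motion of $\hat\kappa$. By (8), its absolute value is at most $16/c_0$ times the increment of $\theta$.

Suppose $\theta$ increases by at most $c_1$ and both tame terms stay below $c_2/8$ in absolute value. Then $u$ stays within $c_2/4$ of the nondecreasing process $\bar u=u(t'')+\int(1-u^2)\,d\Lambda$. While $\bar u\le3/4$, we have $1-u^2\ge c_2/4$. Hence $u\ge1/2$ whenever $\Lambda\ge7/c_2$. This gives $|x|\ge c_4Re^{\Lambda/2}$, with $c_4>0$ depending only on $c_2$, and so

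$$d\Lambda/dt\ge\tfrac14c_0c_4Re^{\Lambda/2}.$$

This inequality cannot hold throughout an interval of length $9/(c_0c_4R)$, because $\Lambda$ is finite before $t_*$.

Choose $R$ so large that this length is at most $t/2$, and that the tame terms stay below $c_2/8$ on the interval with probability at least $1-\varepsilon/2$. Outside events of total probability $\varepsilon$, we then have $t_*\le t$ or $\theta_t-\theta_{t'}>c_1$. ∎

#### A.5.5 End of the proof

Fix $\varepsilon>0$. By (7), we can choose $K$ so large that the two conditions

$$|\kappa|\ge(K-C_0^{3/2}-1)/3,\qquad a\le C_0+2$$

imply $F_{\rm skew}\le\varepsilon$.

Next choose $t_0\le T/2$ so small that, with probability at least $1-\varepsilon$, the process $a-a_0$ and the two tame terms in (9) stay below $c_0/4$ in absolute value on $[0,t_0]$. Call this event $\mathcal H$. On $\mathcal H$, the bound $|\kappa|\le8K$ and (9) give

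$$\theta_{t_0}\le16K+1 .$$

If moreover $t_*\le t_0$, the stop can only be caused by $M=K$. Then (9) gives $|\kappa_{t_*}|\ge(K-C_0^{3/2}-1)/3$, so $F_{\rm skew}(U_{t_*})\le\varepsilon$.

Take an integer $j>(16K+1)/c_1$. Apply Lemma A.7 repeatedly, with error $\varepsilon/j$, to obtain times $t_0>t_1>\dots>t_j>0$. For large $m$, outside an event of probability $\varepsilon$, either $t_*\le t_0$ or $\theta$ grows by more than $c_1$ on each of the $j$ intervals. The second alternative is impossible on $\mathcal H$.

So $U$ enters $\{F_{\rm skew}\le\varepsilon\}$ by time $T/2$ with probability at least $1-2\varepsilon$. Lemmas A.2 and A.5 and the strong Markov property give

$$\mathbb P(E_T)\ge1-3\varepsilon-\frac{4\varepsilon}{K_0T}$$

for all large $m$, uniformly over the inputs. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

### A.6 Proof of Proposition 3.5

Condition on $X_\ell$, and let $z\in\mathbb R^m$ be one row of logits. After normalization, each $\tau_0\sqrt n\,z_j$ is $n_k^{-1/2}$ times a sum of $n_k$ independent products of two independent standard Gaussians. It is centered, and its moment generating function $(1-t^2/n_k)^{-n_k/2}$ is at most $2$ for $|t|\le1/2$.

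Let $p(t)=\operatorname{softmax}(tz)$ for $t\in[0,1]$. Jensen's inequality gives $p_j(t)\le m^{-1}e^{|z_j|+\operatorname{av}|z|}$. Differentiation gives

$$|p_j'|\le p_j\Big(|z_j|+\sum_kp_k|z_k|\Big),\qquad|p_j''|\le3p_j\Big(z_j^2+\sum_kp_kz_k^2\Big),\qquad\mathbb Ep_j'(0)=0 .$$

For $n\ge n_0(\tau_0)$, Taylor's formula and the Hölder and Minkowski inequalities now show that $\Delta=A_\ell-I$ satisfies

$$|\mathbb E\Delta_{ij}|\le\frac C{mn},\qquad\mathbb E\Delta_{ij}^2\le\frac C{m^2n}.$$

Thus $\|\mathbb E\Delta\|_F\le C/n$ and $\mathbb E\|\Delta\|_F^2\le C/n$, and hence

$$\mathbb E\|A_\ell X_\ell\|_F^2\le(1+3C/n)\|X_\ell\|_F^2 .$$

The Gaussian matrices and the normalized activation preserve expected squared norms. The cross terms in both residual sums have mean zero, and $\lambda^2+\gamma^2=1$. Iterating over the layers proves the claim. ∎
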